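# A short proof of the minimax rates for specification testing in regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guerre and Lavergne showed that the minimax rate for testing a parametric regression model with $p$ regressors against alternatives of smoothness $s>p/4$ is $n^{-2s/(p+4s)}$, and that a studentized histogram test attains it. We give a short, self-contained proof of their lower bound, of the asymptotic level of their test and of its uniform power. The proof covers nonlinear models, an unknown random design and heteroscedastic errors with four moments. Its only limit theorem is Lyapunov's.

*Keywords:* Minimax approach, Specification testing, Histogram tests.

*JEL classification:* C12, C52.

## 1 Introduction

A specification test is most useful when it detects departures that its user did not anticipate. The minimax approach, developed by Ingster (1993), measures this ability by the smallest distance from the null at which power can be guaranteed over a whole smoothness class. Guerre and Lavergne (2000, 2002), hereafter GL, determined this distance for nonlinear regression models with random design. They proved a lower bound for all tests and matched it with a histogram version of Zheng's (1996) test. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) obtained tests that adapt to unknown smoothness.

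This paper gives a simpler proof of GL's main result, namely their Theorems 1 and 2 and Corollary 3 (numbers refer to the April 2000 version). The test and the binwidth are unchanged. Three observations do most of the work.

First, the bumps used in the lower bound can be chosen exactly orthogonal to the gradient of the model. The pseudo-true value then stays fixed, and the distance to the model is the norm of the perturbation.

Second, a histogram approximates a smooth function with small *relative* error as soon as the norm of the function is large compared with $h^s$, where $h$ is the binwidth. This holds for every $s$, because a polynomial varies little over one bin compared with its size on a much larger cube.

Third, once we know which bin contains each observation, the bins are independent. The null distribution then follows from Lyapunov's theorem. Under the alternative, one sum of second moments controls both the noise and the studentization.

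Section 2 sets out the framework. Section 3 states the results and relates the proof to earlier work. Section 4 contains all the proofs.

## 2 Framework and assumptions

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\mathbb R$, where
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon|X]=0 .$$
Write $\|g\|^2=\mathbb Eg^2(X)$, let $|\cdot|$ be the Euclidean norm, and let $[s]$ be the integer part of $s>0$. The class $C_p(L,s)$ consists of the $[s]$ times differentiable functions $g$ on $[0,1]^p$ whose partial derivatives $\partial g$ of order $[s]$ satisfy
$$|\partial g(x)-\partial g(y)|\le L|x-y|^{s-[s]} .$$

The parametric model is $\mathcal M=\{\mu(\cdot,\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ has nonempty interior. The hypotheses are
$$H_0:\ m\in\mathcal M,\qquad\qquad H_1(\rho):\ m\in C_p(L,s),\quad \inf_{\theta\in\Theta}\|m-\mu(\cdot,\theta)\|\ge\rho .$$
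A test $t_n\in\{0,1\}$ has errors
$$\alpha(t_n)=\sup_{H_0}\mathbb P_m(t_n=1),\qquad \beta(t_n,\rho)=\sup_{H_1(\rho)}\mathbb P_m(t_n=0).$$
The conditional law of $\varepsilon$ given $X$ belongs to a family $\mathcal E$, which may have a single element. Suprema and uniform statements in $m$ also range over $\mathcal E$.

**Assumption D** *$X$ has a density $f$ with $0<\underline f\le f\le\bar f<\infty$ on $[0,1]^p$.*

**Assumption I** *There are $\underline\sigma>0$ and a function $G$ with $\mathbb EG(X)<\infty$ such that $\mathbb E\varepsilon^2\ge\underline\sigma^2$ and $\mathbb E[\varepsilon^4|X]\le G(X)$ throughout $\mathcal E$.*

**Assumption M1** *For $m\in C_p(L,s)$, the map $\theta\mapsto\|m-\mu(\cdot,\theta)\|$ has a unique minimizer $\theta^*_m$. If $\theta_0$ is interior to $\Theta$ and $\|m_n-\mu(\cdot,\theta_0)\|\to0$, then $\theta^*_{m_n}\to\theta_0$.*

**Assumption M2**

*i. $\mathcal M\subset C_p(L_{\mathcal M},s)$ with $L_{\mathcal M}\le L$.*

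*ii. The gradient $\dot\mu=\partial\mu/\partial\theta$ is bounded and, for some $C$ and all $x,\theta,\theta'$,*
$$|\mu(x,\theta')-\mu(x,\theta)-(\theta'-\theta)^\top\dot\mu(x,\theta)|\le C|\theta'-\theta|^2 .$$

*iii. $\mathbb E[\dot\mu(X,\theta)\dot\mu(X,\theta)^\top]$ is invertible for each $\theta$.*

**Assumption M3** *The estimator $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta^*_m)=O_{\mathbb P_m}(1)$ uniformly in $m\in C_p(L,s)$.*

These are GL's assumptions, without continuity of $f$ or compactness of the set of gradients. Assumption M2-ii is the Taylor bound that GL draw from bounded second derivatives. For a single error law, Assumption I says only that $\mathbb E\varepsilon^2>0$ and $\mathbb E\varepsilon^4<\infty$, as in GL. For a family of laws, it makes the required uniformity explicit. Neither $m$ nor the conditional variance needs to be uniformly bounded.

## 3 Minimax rates for specification testing

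### 3.1 Lower bound

Let
$$\tilde\rho_n=\min\{n^{-2s/(p+4s)},\,n^{-1/4}\}.$$
This equals $n^{-2s/(p+4s)}$ if $s\ge p/4$, and $n^{-1/4}$ otherwise.

**Theorem 1** *Let Assumptions D, M1 and M2 hold with $L_{\mathcal M}<L$, and let $\varepsilon$ be $\mathcal N(0,1)$ given $X$. If $\rho_n=o(\tilde\rho_n)$, every sequence of tests satisfies*
$$\alpha(t_n)+\beta(t_n,\rho_n)\ge1+o(1).$$

GL write $L_{\mathcal M}\le L$, but their proof also uses the strict inequality, since it needs a nonzero bump in $C_p(L-L_{\mathcal M},s)$. The condition cannot simply be dropped: if $L=L_{\mathcal M}=0$, all alternatives are polynomials of degree at most $[s]$ and the problem is parametric.

### 3.2 A rate-optimal test for regular alternatives

For an integer $K$, put $h=1/K$ and $J=K^p$. The $J$ bins
$$I_k=h\,(k+[0,1)^p),\qquad k\in\{0,\dots,K-1\}^p,$$
partition the cube up to a null set. Let $N_k$ be the number of $X_i$ in $I_k$. Define the $n\times n$ matrix $W$ by $W_{ij}=1/N_k$ if $i\ne j$ and $X_i,X_j$ lie in the same bin $I_k$, and $W_{ij}=0$ otherwise. For $u\in\mathbb R^n$, set
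$$Q(u)=u^\top Wu,\qquad S(u)=\Big(2\sum_{i,j}W_{ij}^2u_i^2u_j^2\Big)^{1/2}.$$
Let $\hat U_i=Y_i-\mu(X_i,\hat\theta_n)$, and let $z_\alpha$ be the standard normal quantile of order $1-\alpha$. The test is
$$\tilde t_n=\mathbb 1\{Q(\hat U)>z_\alpha S(\hat U)\}.$$
This is GL's test, since their statistics are $\hat T_n=Q(\hat U)/\sqrt{2J}$ and $v_n=S(\hat U)/\sqrt{2J}$.

**Theorem 2** *Let Assumptions D, I and M1–M3 hold.*

*i. If $K\to\infty$ and $n/K^p\to\infty$, then $\sup_{H_0}|\mathbb P_m(\tilde t_n=1)-\alpha|\to0$.*

*ii. Let $s>p/4$ and $K=[\tilde\rho_n^{-1/s}/\lambda]$ with $\lambda>0$. For every $\beta>0$, there is $\kappa>0$ such that $\beta(\tilde t_n,\kappa\tilde\rho_n)\le\beta+o(1)$.*

GL state Part i under the stronger condition $n/(K^p\log K^p)\to\infty$. The choice of $K$ in Part ii meets the conditions of Part i, so the two theorems combine as follows.

**Corollary 3** *Let Assumptions D, I and M1–M3 hold with $L_{\mathcal M}<L$ and $s>p/4$, and let $\mathcal E$ contain the standard normal law. Then the minimax testing rate is $n^{-2s/(p+4s)}$, and $\tilde t_n$ attains it with $K$ as in Theorem 2-ii.*

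### 3.3 Relations to other proofs

*The lower bound.* The prior with random signs is Ingster's, and is also used by GL. Computing the second moment of the likelihood ratio from two independent draws of the prior is standard, see Ingster and Suslina (2003). So is orthogonality to the tangent space of a model, see e.g. Bickel, Ritov and Stoker (2006). Imposing it in each bin replaces GL's expansion of the pseudo-true value and their Arzelà–Ascoli argument.

*The approximation step.* GL's Proposition 7 states that averaging over bins retains a fixed fraction of the norm of a smooth function, up to $O(h^s)$. Their Appendix B adapts Ingster's proof. It uses blocks of about $[s]+1$ bins per side, takes limits of the associated moment matrices, and proves by induction on $p$ that the limits have full rank. For Lebesgue measure, the inequality also appears in Arias-Castro, Pelletier and Saligrama (2018), and Kim (2026, Lemma S.6) has an $L_1$ version with leading constant $1/2$.

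Proposition 4 below uses large blocks and bounds the part of the function that averaging loses, so no rank condition arises. It is an interpolation inequality of a classical type, see Nirenberg (1959). We claim no priority for it, and we prove it in full.

*The test statistic.* Treating it as a quadratic form in a matrix with zero diagonal follows Guerre and Lavergne (2005). The proof below dispenses with GL's martingale limit theorem, their exponential bounds and covariance formulas for the bin counts, and their proof that $v_n$ is consistent under the alternative.

To our knowledge, later work does not give a simpler proof of the whole statement. Ingster and Sapatinas (2009) treat a simple null with uniform design. Aronow and Lopatto (2026) allow a rough design, but use bounded responses, wavelets, sample splitting and conservative thresholds. Sang, Lin and Zhu (2026) study a different statistic, against alternatives defined by a kernel operator.

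GL's separate result on integrated conditional moment tests is not considered here.

## 4 Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p,d,s,L$ and the objects fixed in the assumptions.

### 4.1 Proof of Theorem 1

#### Alternatives orthogonal to the model

Take $K=\lceil\tilde\rho_n^{-1/s}\rceil$, $h=1/K$ and $a=\rho_n/\underline f^{1/2}$. Since $h^s\le\tilde\rho_n\le(2h)^s$ and $a=o(\tilde\rho_n)$,
$$ah^{-s}\to0,\qquad na^4\to0,\qquad n^2a^4h^p\to0. \tag{4.1}$$

Fix $\theta_0$ interior to $\Theta$. Fix also $d+1$ infinitely differentiable functions $\psi_0,\dots,\psi_d$, compactly supported in $(0,1)^p$ and orthonormal for Lebesgue measure. A system of $d$ homogeneous linear equations in $d+1$ unknowns has a solution of norm one. Hence for each bin there is a function
$$\varphi_k(x)=\sum_{j=0}^dc_{kj}\psi_j(x/h-k),\qquad\sum_jc_{kj}^2=1,\qquad \mathbb E[\varphi_k(X)\dot\mu(X,\theta_0)]=0 .$$
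It is supported in $I_k$, and $w_k=\|\varphi_k\|^2$ lies between $\underline fh^p$ and $\bar fh^p$. For $B\in\{-1,1\}^J$, let
$$\delta_B=a\sum_kB_k\varphi_k,\qquad m_B=\mu(\cdot,\theta_0)+\delta_B .$$
Then $\sup|\delta_B|\le Ca$ and $\|\delta_B\|^2\ge\underline fa^2=\rho_n^2$.

**Lemma 1** *For $n$ large enough, every $m_B$ belongs to $H_1(\rho_n)$.*

**Proof:** The supports of the $\varphi_k$ are disjoint, so the derivatives of $\delta_B$ of order $r\le[s]+1$ are bounded by $Cah^{-r}$. Those of order $[s]$ therefore satisfy
$$|\partial\delta_B(x)-\partial\delta_B(y)|\le Cah^{-[s]}\min\{1,|x-y|/h\}\le Cah^{-s}|x-y|^{s-[s]} .$$
By (4.1) and $L_{\mathcal M}<L$, all the $m_B$ are eventually in $C_p(L,s)$.

Let $\theta^*=\theta^*_{m_B}$ and $\Delta=\mu(\cdot,\theta^*)-\mu(\cdot,\theta_0)$. Assumption M1 applies to any sequence of sign vectors, so $\theta^*\to\theta_0$ uniformly in $B$. By M2-ii and iii, $\|\Delta\|^2\ge c|\theta^*-\theta_0|^2$ for large $n$. Since $\delta_B$ is orthogonal to the linear term of $\Delta$, M2-ii also gives $|\mathbb E\,\delta_B(X)\Delta(X)|\le Ca|\theta^*-\theta_0|^2$. Thus, for large $n$,
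$$\|m_B-\mu(\cdot,\theta^*)\|^2=\|\delta_B-\Delta\|^2\ge\|\delta_B\|^2+(c-2Ca)|\theta^*-\theta_0|^2\ge\rho_n^2 .\qquad\square$$

#### Main proof

Let $\mathbb P_0$ correspond to $m=\mu(\cdot,\theta_0)$, and put $\varepsilon_i=Y_i-\mu(X_i,\theta_0)$. The likelihood ratio of $\mathbb P_{m_B}$ to $\mathbb P_0$ is
$$Z_B=\prod_{i=1}^n\exp\{\varepsilon_i\delta_B(X_i)-\delta_B^2(X_i)/2\}.$$
Let $Z$ be its average over $B$. By Lemma 1 and $\mathbb E_0Z=1$,
$$\alpha(t_n)+\beta(t_n,\rho_n)\ge\mathbb E_0[t_n+(1-t_n)Z]\ge1-\mathbb E_0|Z-1|\ge1-(\mathbb E_0Z^2-1)^{1/2}.$$
Integrating out the normal errors and using $e^t\le1+t+t^2$ for $|t|\le1$, we get, for large $n$,
$$\mathbb E_0Z_BZ_{B'}=\big(\mathbb E\,e^{\delta_B(X)\delta_{B'}(X)}\big)^n\le\exp\Big(na^2\sum_kB_kB'_kw_k+Cna^4\Big).$$
Average over $B$ and $B'$. Since $\cosh t\le e^{t^2/2}$, (4.1) gives
$$\mathbb E_0Z^2\le e^{Cna^4}\prod_k\cosh(na^2w_k)\le\exp(Cna^4+Cn^2a^4h^p)\to1 .\qquad\square$$

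### 4.2 Proof of Theorem 2

To obtain uniform statements, we work along an arbitrary sequence of regression functions in $C_p(L,s)$ and error laws in $\mathcal E$, and omit the index $n$. Put
$$\theta^*=\theta^*_m,\qquad\delta=m-\mu(\cdot,\theta^*)\in C_p(2L,s),\qquad U=\delta(X)+\varepsilon,\qquad A=n\|\delta\|^2 .$$
In $Q$, $S$, matrix products and the norms $|\cdot|_2$ and $|\cdot|_\infty$ of $\mathbb R^n$, a variable stands for the vector of its sample values. The matrix $W$ is symmetric, with nonnegative entries and row sums at most one. It is therefore a contraction for both norms, and $\sum_jW_{ij}^2\le1$.

Let $\mathbb E^k$ denote expectation given $X\in I_k$, and let $\Pi g$ be the function equal to $\mathbb E^kg(X)$ on $I_k$. The probability $\pi_k=\mathbb P(X\in I_k)$ lies between $\underline f/J$ and $\bar f/J$. Hence
$$cJ\,\mathbb E\zeta\le\sum_k\mathbb E^k\zeta\le CJ\,\mathbb E\zeta\qquad\text{for any variable }\zeta\ge0. \tag{4.2}$$

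Let $\mathbb E_*$ denote expectation given the *labels*, that is, given the bin of each $X_i$. Conditionally on the labels, $W$ is fixed, the observations are independent, and those in $I_k$ have the law of $(X,Y)$ given $X\in I_k$. Consequently, for any square-integrable function $\xi$ of $(X,Y)$,
$$\mathbb E_*S^2(\xi)=2\sum_{k:N_k>1}\Big(1-\frac1{N_k}\Big)(\mathbb E^k\xi^2)^2 . \tag{4.3}$$
If moreover $\mathbb E^k\xi=0$ for all $k$, the products $\xi_i\xi_j$, $i<j$, are conditionally centered and uncorrelated, so that
$$\mathbb E_*Q^2(\xi)=\mathbb E_*S^2(\xi). \tag{4.4}$$

#### Preliminary results

**Proposition 4** *For $g\in C_p(2L,s)$ and any integer $1\le M\le K$,*
$$\|g-\Pi g\|\le C\big(\|g\|/M+(Mh)^s\big).$$

**Proof:** Put $H=Mh$. For a cube $D$ of side $H$, let $\|g\|_D^2=H^{-p}\int_Dg^2$. Polynomials $q$ of degree at most $[s]$ satisfy
$$\sup_D|\nabla q|\le CH^{-1}\|q\|_D .$$
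Indeed, on the unit cube this holds because they form a finite-dimensional space, and the general case follows by rescaling.

Enclose each $I_k$ in a cube $D_k\subset[0,1]^p$ made of $M^p$ bins. Let $q$ be the Taylor polynomial of $g$ of degree $[s]$ at the center of $D_k$, so that $|g-q|\le CH^s$ on $D_k$. For $x,y\in I_k$,
$$|g(x)-g(y)|\le CH^s+ChH^{-1}\|q\|_{D_k}\le CH^s+CM^{-1}\|g\|_{D_k}.$$
Averaging in $y$ gives the same bound for $|g-\Pi g|$ on $I_k$. Hence
$$\|g-\Pi g\|^2\le CH^{2s}+CM^{-2}\sum_k\pi_k\|g\|_{D_k}^2 .$$
A bin $I_l$ can lie in $D_k$ only if each coordinate of $k-l$ is less than $M$ in absolute value. This allows at most $(2M)^p$ values of $k$. The last sum is thus at most $\bar fM^{-p}(2M)^p\int g^2\le C\|g\|^2$. $\square$

**Proposition 5** *Both $Q(\hat U)-Q(U)$ and $S(\hat U)-S(U)$ are $O_{\mathbb P}(1+\sqrt A)$.*

**Proof:** By Markov's inequality, $|\varepsilon|_2=O_{\mathbb P}(\sqrt n)$ and $|\delta|_2=O_{\mathbb P}(\sqrt A)$. By M2-ii and M3,
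$$e:=U-\hat U=\sum_{l=1}^d(\hat\theta_n-\theta^*)_l\,g_l+r,\qquad|r|_\infty=O_{\mathbb P}(1/n),$$
where $g_l$ has the bounded entries $\dot\mu_l(X_i,\theta^*)$. In particular $|e|_\infty=O_{\mathbb P}(n^{-1/2})$ and $|e|_2=O_{\mathbb P}(1)$. Now
$$Q(\hat U)-Q(U)=e^\top We-2e^\top W\delta-2e^\top W\varepsilon .$$
The first two terms are $O_{\mathbb P}(1+\sqrt A)$ because $W$ is a contraction. The vector $Wg_l$ has bounded entries and depends only on the $X_i$, so $\mathbb E(g_l^\top W\varepsilon)^2\le Cn$. Also $|r^\top W\varepsilon|\le|r|_2|\varepsilon|_2=O_{\mathbb P}(1)$. The third term is therefore $O_{\mathbb P}(1)$.

Next, $S(u)/\sqrt2$ is the Euclidean norm of the array $(W_{ij}u_iu_j)$, and $U_iU_j-\hat U_i\hat U_j=e_iU_j+\hat U_ie_j$. The triangle inequality and $\sum_jW_{ij}^2\le1$ give
$$|S(\hat U)-S(U)|\le\sqrt2\,|e|_\infty\big(|U|_2+|\hat U|_2\big)=O_{\mathbb P}\big(1+\sqrt{A/n}\big).\qquad\square$$

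#### Main proof

**Part i.** Under $H_0$ we have $U=\varepsilon$ and $A=0$. Put $\sigma_k^2=\mathbb E^k\varepsilon^2$ and $\tau_k=\mathbb E^k\varepsilon^4$. Split $Q(\varepsilon)=\sum_kQ_k$ and $S^2(\varepsilon)=\sum_kS_k^2$ by bins. Given the labels, the pairs $(Q_k,S_k^2)$ are independent and the $Q_k$ are centered. By (4.3), (4.4) and the Cauchy–Schwarz inequality,
$$V:=\mathbb E_*Q^2(\varepsilon)=\mathbb E_*S^2(\varepsilon)\ge\sum_{k:N_k>1}\sigma_k^4\ge\frac1J\Big(\sum_{k:N_k>1}\sigma_k^2\Big)^2 .$$
By (4.2), $cJ\le\sum_k\sigma_k^2\le CJ$. Since $\min_kn\pi_k\to\infty$, we have $\max_k\mathbb P(N_k\le1)\to0$, so $\sum_{k:N_k\le1}\sigma_k^2$ has expectation $o(J)$. Hence $V\ge cJ$ with probability tending to one.

We next bound fourth moments. For $N_k>1$, expand $(N_kQ_k)^4$ into products of eight errors. No index occurs more than four times in a product, because $W$ has zero diagonal. A product in which some index occurs exactly once has conditional mean zero. The other products involve at most four distinct indices, so there are at most $CN_k^4$ of them. Each has conditional mean at most $\tau_k^2$, because $\mathbb E^k|\varepsilon|^j\le\tau_k^{j/4}$ for $j\le4$. Thus $\mathbb E_*Q_k^4\le C\tau_k^2$. Minkowski's inequality gives $\mathbb E_*S_k^4\le4\tau_k^2$. By (4.2),
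$$\sum_k\mathbb E_*(Q_k^4+S_k^4)\le C\Big(\max_k\tau_k\Big)\sum_k\tau_k\le CJ^2\max_k\mathbb E[G(X)\mathbb 1(X\in I_k)]=o(J^2),$$
since $G(X)$ is integrable and $\max_k\pi_k\to0$.

Along any sequence of label configurations with $V\ge cJ$, this sum is $o(V^2)$. Lyapunov's theorem and Chebyshev's inequality then give, conditionally on the labels,
$$Q(\varepsilon)/\sqrt V\xrightarrow{d}\mathcal N(0,1),\qquad S^2(\varepsilon)/V\xrightarrow{\mathbb P}1 .$$
The sequence of configurations is arbitrary and $\mathbb P(V\ge cJ)\to1$, so both limits also hold unconditionally. As $J\to\infty$, Proposition 5 allows us to replace $\varepsilon$ by $\hat U$. Hence $\mathbb P_m(\tilde t_n=1)\to\alpha$. $\square$

**Part ii.** Suppose that no $\kappa$ works for some $\beta>0$. Then there are $n_1<n_2<\cdots$ and $m_j\in H_1(j\tilde\rho_{n_j})$ with $\mathbb P_{m_j}(\tilde t_{n_j}=0)>\beta$. It therefore suffices to show that the power tends to one along any sequence such that $\|\delta\|/\tilde\rho_n\to\infty$.

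Along such a sequence, the choice of $K$ and the condition $s>p/4$ give
$$h^s=o(\|\delta\|),\qquad J\asymp n^{2p/(p+4s)}=o(n),\qquad\sqrt J\asymp n\tilde\rho_n^2=o(A). \tag{4.5}$$
By Proposition 4, $\limsup\|\delta-\Pi\delta\|/\|\delta\|\le C/M$ for every fixed $M$. Hence $n\|\Pi\delta\|^2/A\to1$.

Write $U=b+\xi$ with $b=\Pi\delta(X)$, and let $b_k$ be the value of $\Pi\delta$ on $I_k$. Then $\mathbb E^k\xi=0$, $\mathbb E^k\xi^2\le\mathbb E^kU^2$, and
$$Q(U)=\sum_k(N_k-1)_+\,b_k^2+2b^\top W\xi+Q(\xi).$$
As $N_k$ is binomial, $\mathbb E|(N_k-1)_+-n\pi_k|\le1+\sqrt{n\pi_k}=o(n\pi_k)$ uniformly in $k$. Since $\sum_kn\pi_kb_k^2=n\|\Pi\delta\|^2$, the first term is $A+o_{\mathbb P}(A)$.

The other two terms and $S(U)$ are all controlled by
$$R:=\Big(\sum_k(\mathbb E^kU^2)^2\Big)^{1/2}\le\Big(\sum_k\mathbb E^k\varepsilon^4\Big)^{1/2}+\sum_k\mathbb E^k\delta^2(X)\le C\sqrt J+C\,\frac JnA=o(A),$$
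where we used $\mathbb E^kU^2=\mathbb E^k\varepsilon^2+\mathbb E^k\delta^2(X)$, (4.2) and (4.5). Indeed, $|(Wb)_i|\le|b_k|$ when $X_i\in I_k$, so conditioning on the labels gives
$$\mathbb E(b^\top W\xi)^2\le\sum_kn\pi_kb_k^2\,\mathbb E^kU^2\le RA .$$
By (4.3) and (4.4),
$$\mathbb EQ^2(\xi)\le2R^2,\qquad\mathbb ES^2(U)\le2R^2 .$$
These three second moments are $o(A^2)$. Since $A\to\infty$, Proposition 5 yields
$$Q(\hat U)/A\xrightarrow{\mathbb P}1,\qquad S(\hat U)/A\xrightarrow{\mathbb P}0 .$$
Hence $\mathbb P_m\big(Q(\hat U)>z_\alpha S(\hat U)\big)\to1$. $\square$
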